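# Positive Semidefiniteness Forces a Common Bandwidth: Pair-Specific Smoothing of Time-Varying Correlation Matrices and its Resolution Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying correlation matrix can be smoothed with one bandwidth, which keeps it positive semidefinite, or with a separate bandwidth for each pair of variables, which adapts to the smoothness of that pair. We determine when both advantages can be had.

At a fixed time they cannot. Every positive semidefinite estimator is matched, up to constants in worst-case risk and on all smoothness classes of pairs at once, by a sliding-window correlation matrix with one deterministic bandwidth. This happens with $p=6$ variables, and with eigenvalues bounded away from zero once $p\ge\sqrt n$.

When the error is averaged over a time window $I$, they can. We construct a reweighted nearest-correlation projection that matches arbitrary pairwise estimators on every pair and every window, with leading constant one and a remainder of order $\log(pn)/(n|I|)$. It needs only four moments and has a version for dependent data.

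The two results give a sharp resolution limit. A pair can keep its own convergence rate alongside rougher pairs if and only if the window is as long as its own optimal bandwidth, up to subpolynomial factors.

## 1 Introduction

Dynamic functional connectivity describes the coupling between brain regions by a correlation matrix that changes over time. Some connections change quickly, others slowly, and others not at all, so each should be smoothed on its own time scale. The estimated matrix must also be positive semidefinite if its eigenvalues are to be interpreted. Existing methods secure one of these properties first and then try to recover the other.

**Smoothing the whole matrix.** A kernel average of outer products is positive semidefinite when the kernel is nonnegative and the bandwidth is shared (Yin et al., 2010). The shared bandwidth is a compromise between rough and smooth entries. Chen and Leng (2015) gain flexibility by smoothing the elements of a Cholesky decomposition, and Zhang and Li (2022) by factorising the estimator.

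**Smoothing each pair and repairing the matrix.** Yang et al. (2026) estimate each correlation by solving a cubic likelihood equation with its own bandwidth. They then apply the nearest correlation matrix projection of Higham (2002), and they leave the effect of this repair as an open question. Petersen et al. (2019) project a local linear estimator. Politis (2011) combines entry-specific bandwidths with a semidefinite correction for spectral density matrices. A Frobenius projection cannot increase the total squared error, and it can reduce that error greatly (Hansen, 2026). The total, however, is dominated by the roughest pairs and says little about the others.

We know of no earlier result deciding whether *any* positive semidefinite estimator can give each pair the rate belonging to its own unknown smoothness. We answer this question for pointwise error and for error averaged over a window.

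For pointwise error, Theorem 2.2 shows that common-bandwidth estimators form a complete class up to constants. Without the constraint, adaptation costs a logarithm (Lepski, 1990; Brown and Low, 1996). With it, the entire polynomial gain from pair-specific smoothing is lost. The proof uses a change of measure as in Brown and Low (1996). Its conclusion has the form of the bias–variance trade-offs of Low (1995) and Derumigny and Schmidt-Hieber (2023). Those trade-offs hold for adaptive estimators too, whereas ours links the risks on different classes and fails without the matrix constraint.

For averaged error, Theorems 2.7 and 2.8 give a repair that costs each pair only a logarithmic remainder. The method adapts the supermartingale argument of Chernov and Vovk (2009) for experts with their own loss functions. It also uses the specialists of Freund et al. (1997), the influence function of Catoni (2012), and online-to-batch averaging (Cesa-Bianchi et al., 2004). The step particular to our problem is that a weighted nearest correlation matrix supplies the inequality this argument needs, although the pairwise estimates do not form a correlation matrix.

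Section 2 states the model and the results. Section 3 draws consequences for connectivity analysis, and Section 4 discusses limitations. The longer proofs are in the Appendix.

## 2 Methodology

We observe $(U_i,\mathbf x_i)$, $i=1,\dots,n$, with $n\ge2$, $U_i\in[-1,1]$ and $\mathbf x_i\in\mathbb R^p$. Let $\mathcal E_p$ be the set of positive semidefinite $p\times p$ matrices with unit diagonal. The target is
$$R(u)=\mathbb E[\mathbf X\mathbf X^\top\mid U=u]\in\mathcal E_p .$$
Its entry for the pair $e=(j,k)$, $j<k$, is $\rho_e(u)$. An estimator $\hat R(\cdot)$ is **valid** if it always takes values in $\mathcal E_p$. For $\lambda\ge0$, let $\mathcal R_\lambda$ consist of the measurable $R$ whose smallest eigenvalue is at least $\lambda$ at every $u$.

Fix $L>0$. For $0<\beta<\infty$ and $q=\lceil\beta\rceil-1$, the Hölder class $H_\beta$ consists of the functions $g$ on $[-1,1]$ with
$$|g^{(i)}|\le L\quad(1\le i\le q),\qquad |g^{(q)}(u)-g^{(q)}(v)|\le L|u-v|^{\beta-q}.$$
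Let $H_\infty$ be the constant functions, and call a pair in $H_\infty$ *static*. The usual optimal bandwidth and squared-error rate are
$$h_n(\beta)=n^{-1/(2\beta+1)},\qquad r_n(\beta)=\frac1{n\,h_n(\beta)},\qquad\text{with } h_n(\infty)=1 .$$

The **risk profile** of an estimator on an interval $I$ is
$$\Psi_I(\beta)=\max_e\ \sup_{R\in\mathcal R_\lambda:\ \rho_e\in H_\beta}\ \frac1{|I|}\int_I\mathbb E\{\hat\rho_e(u)-\rho_e(u)\}^2\,du .\tag{1}$$
When $I=\{u_0\}$, the average means the value at $u_0$, and we write $\Psi_{u_0}$. Thus $\Psi_I(\beta)$ is the accuracy that a pair is guaranteed by its own smoothness. Note that $\Psi_I(\beta)\ge\Psi_I(\infty)$.

There are two benchmarks. If validity is not required, then for any fixed integer $K\ge 1$ pair-specific bandwidth selection gives (Lemma A.3)
$$\Psi_{u_0}(\beta)\le C\,r_n(\beta)\log n\qquad\text{for all }\beta\in(0,K]\cup\{\infty\}.\tag{2}$$

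The second benchmark is the sliding-window estimator $\hat R^h(u_0)$. It averages $\mathbf x_i\mathbf x_i^\top$ over $|U_i-u_0|\le h$ and rescales the result to unit diagonal. It equals the identity if the window is empty, and it is valid. Put $s=2$ if $|u_0|<1$ and $s=1$ if $u_0=\pm1$, and define
$$\Phi_h(\beta)=h^{2(\beta\wedge s)}+\frac1{nh}\quad(\beta<\infty),\qquad\Phi_h(\infty)=\frac1{nh}.$$

### 2.1 Assumptions

- **(A1) Sampling.** The observations are i.i.d., and $\mathbf X\mid U=u\sim N(0,R(u))$.
- **(A2) Design density.** The density $f_U$ is Lipschitz on $[-1,1]$, with $0<f_{\min}\le f_U\le f_{\max}$. We put $c_0=(20000f_{\max})^{-1}$, so that $c_0\le10^{-4}$.
- **(A3) Dimension and conditioning.** We have $p\ge6$ and $0\le\lambda\le(\sqrt{c_0}/12)\min\{1,p/\sqrt n\}$.
- **(A4) Dependent data.** There is a filtration for which $\mathbf x_t$ is $\mathcal F_t$-measurable and $U_t$ is $\mathcal F_{t-1}$-measurable. Moreover $R_t=\mathbb E[\mathbf x_t\mathbf x_t^\top\mid\mathcal F_{t-1}]\in\mathcal E_p$, and $\mathbb E[x_{tj}^4\mid\mathcal F_{t-1}]\le\kappa$ for all $j$.

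Assumption (A3) covers the unrestricted model $\lambda=0$ for every $p\ge6$, and a fixed positive $\lambda$ when $p\ge\sqrt n$. Assumption (A4) replaces the other three in Theorem 2.7.

Estimators may know $f_U$, $L$ and $\lambda$. Constants $c,C>0$ may depend on $f_U$, $L$, $K$ and the smoothness indices, but not on $n$, $p$, $\lambda$, $h$, $I$ or the estimator. Only the constant in Theorem 2.2(ii) depends on $u_0$.

### 2.2 Theory

The basic inequality says that a valid estimator cannot both follow a change of duration $h$ and estimate static pairs much better than $nh$ observations allow.

**Proposition 2.1. Trade-off between Pairs.** *Assume (A1), (A2) and $p\ge6$. For each $\beta\in(0,\infty)$ there is $\bar c_\beta\in(0,1/100]$ with the following property. Let $h\in[1/n,1]$, $u_0\in I$ and $|I|\le h/8$, and put*
$$\delta=\sqrt{c_0/(nh)},\qquad\gamma=\bar c_\beta\,h^{\beta\wedge s}.$$
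*If $\gamma\ge\delta$ and $\lambda\le\min\{1/6,\,p\delta/12\}$, then every valid estimator satisfies*
$$\frac{4\sqrt{\Psi_I(\infty)}}{\delta}+\frac{\sqrt{\Psi_I(\beta)}}{\gamma}\ge1 .\tag{3}$$
*This remains true if (1) is restricted to $R$ with all entries in $H_{\beta\wedge s}$. When $\beta\le s$, one may also require all eigenvalues to be at most $18$.*

In the proof, the correlations in one block dip near $u_0$. The matrix stays positive definite only because those in a second block rise slightly. Any single pair of the second block might still be static, because its rise can be moved to other pairs without detection. An estimator that is accurate on static pairs must therefore ignore the rise in all of them. It then cannot follow the dip and remain valid.

**Theorem 2.2. Completeness of a Common Bandwidth.** *Assume (A1)–(A3) and let $u_0\in[-1,1]$.*

*(i) For every valid estimator there is a deterministic $h\in[1/n,1]$ such that*
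$$\Psi_{u_0}(\beta)\ge c_\beta\,\Phi_h(\beta)\qquad\text{for all }\beta\in(0,\infty].$$
*The same holds for $\Psi_I$ on any interval $I\ni u_0$ for which $\Psi_I(\infty)\le c_0/(512\,n|I|)$.*

*(ii) For every $h\in[1/n,1]$, the estimator $\hat R^h$ satisfies $\Psi_{u_0}(\beta)\le C_\beta\,\Phi_h(\beta)$ for all $\beta\in(0,\infty]$.*

The bandwidth in (i) does not depend on $\beta$. The theorem therefore identifies, with no logarithmic gap, all pointwise guarantees that valid estimators can offer.

**Corollary 2.3. Convergence Rates.** *Under (A1)–(A3), every valid estimator satisfies, for every finite $\beta$,*
$$\Psi_{u_0}(\beta)^{1/(2\beta)}\,\Psi_{u_0}(\infty)\ge\frac cn,\qquad
\Psi_{u_0}(\beta)\ge c\begin{cases}n^{-4/5},&|u_0|<1,\\ n^{-2/3},&u_0=\pm1.\end{cases}\tag{4}$$

*Proof.* For $h\le1$ we have $\Phi_h(\beta)\ge h^{2\beta}$ and $\Phi_h(\beta)\ge h^{2s}+1/(nh)\ge n^{-2s/(2s+1)}$. Apply Theorem 2.2(i). ∎

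Compare (4) with (2). If a valid estimator has risk $r_n(\beta)n^{o(1)}$ on $\beta$-smooth pairs, its risk on static pairs is at least $r_n(\beta)n^{-o(1)}$. If it has risk $n^{-1+o(1)}$ on static pairs, it attains no polynomial rate on any $H_\beta$ with $\beta<\infty$.

**Remark 1.** The rates in (4) are those of local constant smoothing. Higher-order smoothing and boundary correction improve them for a pair estimated alone. No valid estimator can guarantee these improvements if the other pairs are only known to lie in $H_2$ (in the interior) or $H_1$ (at the boundary).

**Remark 2.** The loss requires the smoothness to be unknown. If each $\beta_e$ is known, project rate-optimal pairwise estimates onto $\mathcal E_p$ with weights $1/r_n(\beta_e)$. The weighted risk does not increase, so it is at most $Cp^2$. For fixed $p$, every pair then keeps its rate.

**Remark 3.** The lower bounds also hold for positive semidefinite estimators whose diagonal is not one, provided the diagonal entries are included in the maximum in (1). The proof is unchanged. They therefore apply to covariance estimators, including those based on Cholesky factors.

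Some condition on $\lambda$ is necessary, since entrywise errors below $\lambda/p$ cannot destroy positive semidefiniteness. This simple bound gives the exact threshold exponent.

**Corollary 2.4. Conditioning Threshold.** *Assume (A1), (A2), $p\ge6$ and $\lambda\le1/6$. Fix $0<\alpha\le s$ and an integer $K\ge\alpha$, and restrict (1) to $R$ with all entries in $H_\alpha$. Let $n\to\infty$.*

*(i) If $\lambda/p\ge n^{-\tau}$ for some $\tau<\alpha/(2\alpha+1)$, a valid estimator attains (2).*

*(ii) If $\lambda/p\le n^{-\tau}$ for some $\tau>\alpha/(2\alpha+1)$, every valid estimator with $\Psi_{u_0}(\alpha)\le r_n(\alpha)n^{o(1)}$ has $\Psi_{u_0}(\infty)\ge r_n(\alpha)n^{-o(1)}$.*

The same obstruction appears when $u$ is a frequency and $R(0)$ is a long-run covariance matrix.

**Corollary 2.5. Spectral Density Matrices.** *Let $\mathbf x_1,\dots,\mathbf x_n$ be a centred stationary Gaussian series with*
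$$\mathbb E[\mathbf x_t\mathbf x_{t+k}^\top]=\tfrac12\int_{-1}^1\cos(\pi ku)R(u)\,du,$$
*where $R\in\mathcal R_\lambda$ is even. Under (A3) with $c_0=10^{-4}$, Theorem 2.2(i) and Corollary 2.3 hold at $u_0=0$.*

We now turn to averaged error. For each pair $e$, let $\tilde\rho_{e,1},\dots,\tilde\rho_{e,M}$ be pilot estimators with values in $[-1,1]$. They may be, for example, the cubic-equation estimators of Yang et al. (2026) at $M$ bandwidths. The following procedure selects among them and repairs the matrix in one step.

**Definition 2.6 (Reweighted Projection).** Let $\mathcal I$ be a finite family of intervals that includes $[-1,1]$. Let $\nu=(e,l,I)$ range over the $N$ triples of a pair, a pilot and an interval in $\mathcal I$. Put
$$\eta=\frac1{6(\kappa+4)},\qquad\xi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2),\qquad W_0(\nu)=1 .$$
At step $t$, given pilots $\tilde\rho_{e,l,t}$, define
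$$\hat R_t(u)=\operatorname*{arg\,min}_{Q\in\mathcal E_p}\sum_{\nu=(e,l,I):\ u\in I}W_{t-1}(\nu)\{Q_e-\tilde\rho_{e,l,t}(u)\}^2 .\tag{5}$$
After observing $\mathbf x_t$, set, for $e=(j,k)$,
$$d_t(\nu)=\mathbb 1\{U_t\in I\}\{\hat\rho_{e,t}(U_t)-\tilde\rho_{e,l,t}(U_t)\},\qquad z_t(\nu)=2\eta\,d_t(\nu)\{\hat\rho_{e,t}(U_t)-x_{tj}x_{tk}\},$$
$$W_t(\nu)=W_{t-1}(\nu)\exp\{\xi(z_t(\nu))-\tfrac23\eta\,d_t(\nu)^2\}.$$

Every pair has positive total weight, so the minimiser in (5) is unique. A pilot gains weight when the data indicate that the projection moved away from it in the wrong direction.

**Theorem 2.7. Oracle Inequality under Dependence.** *Assume (A4), and let the pilots used at step $t$ be $\mathcal F_{t-1}$-measurable. Write $\rho_{e,t}$ for the entries of $R_t$, and put*
$$\Delta_T(\nu)=\sum_{t\le T:\ U_t\in I}\Big[\{\hat\rho_{e,t}(U_t)-\rho_{e,t}\}^2-\{\tilde\rho_{e,l,t}(U_t)-\rho_{e,t}\}^2\Big].$$
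*Then $\mathbb E\max_\nu\Delta_T(\nu)\le12(\kappa+4)\log N$ for every $T$. Moreover, for $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$\Delta_T(\nu)\le12(\kappa+4)\log(2N/\varepsilon)\qquad\text{for all }T\text{ and all }\nu .$$

For i.i.d. data, compute the pilots from the first $\lfloor n/2\rfloor$ observations, and run the procedure on the remaining $T=\lceil n/2\rceil$. Let $\mathcal I$ contain all closed intervals with distinct endpoints in $\{-1+2i/n:0\le i\le n\}$. The estimator
$$\bar R(u)=\frac1T\sum_{t=1}^T\hat R_t(u)$$
is valid because $\mathcal E_p$ is convex.

**Theorem 2.8. Oracle Inequality for Every Pair and Window.** *Let the observations be i.i.d., with $f_U\le f_{\max}$ and $\mathbb E[X_j^4\mid U]\le\kappa$ for all $j$. For every $R$, every pair $e$ and every interval $I\subset[-1,1]$,*
$$\mathbb E\int_I(\bar\rho_e-\rho_e)^2f_U\ \le\ \min_{l\le M}\mathbb E\int_I(\tilde\rho_{e,l}-\rho_e)^2f_U+\frac{48(\kappa+4)\log(Mpn)+16f_{\max}}{n}.$$

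No smoothness, normality or eigenvalue condition is needed. The bound for one pair holds however poor the pilots for the other pairs are. Together with Theorem 2.2, it determines how long the window must be.

**Corollary 2.9. Resolution Limit.** *Assume (A1)–(A3).*

*(i) With the pilots of Lemma A.2 at all dyadic bandwidths in $[1/n,1]$, the valid estimator $\bar R$ satisfies*
$$\Psi_I(\beta)\le C\Big\{r_n(\beta)+\frac{\log(pn)}{n|I|}\Big\}$$
*for all intervals $I$ and all $\beta\in(0,K]\cup\{\infty\}$.*

*(ii) Let $0<\alpha<\beta\le\infty$ and $\log p\le n^{o(1)}$, and let $I=I_n$ be any sequence of intervals. There are valid estimators with both $\Psi_I(\alpha)\le r_n(\alpha)n^{o(1)}$ and $\Psi_I(\beta)\le r_n(\beta)n^{o(1)}$ if and only if*
$$|I|\ge h_n(\beta)\,n^{-o(1)} .$$

*Proof.* For (i), use Theorem 2.8 with $\kappa=3$ and Lemma A.2 with a dyadic bandwidth in $[h_n(\beta),2h_n(\beta)]$, and divide by $f_{\min}|I|$. Taking $K$ large enough gives sufficiency in (ii).

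For necessity, suppose that $\Psi_I(\infty)\le c_0/(512n|I|)$. Theorem 2.2(i) then gives the first inequality of (4) on $I$ with index $\alpha$, so $\Psi_I(\infty)\ge r_n(\alpha)n^{-o(1)}$. For large $n$ this contradicts $\Psi_I(\infty)\le\Psi_I(\beta)\le r_n(\beta)n^{o(1)}$. Hence
$$\frac{c_0}{512\,n|I|}<\Psi_I(\infty)\le r_n(\beta)n^{o(1)},$$
which is the claim. ∎

## 3 Implications for Connectivity Analysis

**The unweighted projection.** The ordinary nearest correlation matrix passes error from one pair to the others. Take $p=3$ with all correlations equal to $-1/2$. Let the pilot be exact except that $\tilde\rho_{12}=-1/2-\varepsilon$. Near the truth, the boundary of $\mathcal E_3$ is the smooth surface $\det R=0$, with normal $(1,1,1)$. The projection therefore adds $\varepsilon/3+O(\varepsilon^2)$ to all three correlations. If this occurs at every time, averaging does not remove it. Under Theorem 2.8, the two exact pairs have integrated risk $O(\log n/n)$, whatever the value of $\varepsilon$.

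**Computation.** Each step of (5) is an entrywise-weighted nearest correlation problem, for which solvers are available (Qi and Sun, 2011). The average $\bar R$ may be replaced by $\hat R_t$ at one uniformly random $t$, since the proof of Theorem 2.8 bounds the average of the risks. Restricting $\mathcal I$ to dyadic intervals leaves $O(\log n)$ active windows at each step, and the guarantee then applies to those intervals.

**Choice of method.** For a valid matrix at a prescribed instant, such as a stimulus onset, a common bandwidth gives the best available worst-case rates. For a single connection at an instant, the unrepaired pairwise estimate has the better guarantee (2). For valid matrices followed over a recording, the reweighted projection retains pair-specific accuracy down to the resolution limit.

## 4 Conclusion and Discussion

The conflict between pair-specific bandwidths and positive semidefiniteness belongs to the estimation problem itself. No projection or reparametrisation removes it at a fixed time. It disappears, up to logarithms, once the error of each pair is averaged over a window as long as its own bandwidth.

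**Limitations.** The lower bounds concern worst-case mean squared error, and a data-driven estimator may do better at a particular $R$. The constants have not been optimised, and no numerical study is reported. The dimensions $p=3,4,5$ are not covered. We do not know whether the logarithm in Theorem 2.8 is necessary. That theorem compares with pilots fitted on half of the sample. Theorem 2.7 concerns correlations conditional on the past. Both assume centred, standardised variables and an exact solution of (5).

**Scope and future directions.** The proof of Theorem 2.7 uses only that $\mathcal E_p$ is closed and convex with entries in $[-1,1]$. It therefore also applies to covariance matrices with unknown variances at most one, with the diagonal entries treated as pairs. A counterpart of Theorem 2.8 for coherence averaged over a frequency band would complement Corollary 2.5.

## References

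Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 2524–2535.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1148–1185.

Cesa-Bianchi, N., A. Conconi, and C. Gentile (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* 50, 2050–2057.

Chen, Z. and C. Leng (2015). Local linear estimation of covariance matrices via Cholesky decomposition. *Statistica Sinica* 25, 1249–1263.

Chernov, A. and V. Vovk (2009). Prediction with expert evaluators' advice. arXiv:0902.4127.

Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51, 1510–1533.

Freund, Y., R. E. Schapire, Y. Singer, and M. K. Warmuth (1997). Using and combining predictors that specialize. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 334–343.

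Hansen, P. R. (2026). Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162.

Higham, N. J. (2002). Computing the nearest correlation matrix—a problem from finance. *IMA Journal of Numerical Analysis* 22, 329–343.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* 35, 454–466.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics* 23, 824–835.

Petersen, A., S. Deoni, and H.-G. Müller (2019). Fréchet estimation of time-varying covariance matrices from sparse data, with application to the regional co-evolution of myelination in the developing brain. *Annals of Applied Statistics* 13, 393–419.

Politis, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. *Econometric Theory* 27, 703–744.

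Qi, H. and D. Sun (2011). An augmented Lagrangian dual approach for the H-weighted nearest correlation matrix problem. *IMA Journal of Numerical Analysis* 31, 491–511.

Yang, S., G. Green, J. Zhang, A. Gouws, and J. Li (2026). Nonparametric correlation estimator via solving cubic equations and its application to brain functional connectivity analysis. arXiv:2609.13848.

Yin, J., Z. Geng, R. Li, and H. Wang (2010). Nonparametric covariance model. *Statistica Sinica* 20, 469–479.

Zhang, J. and J. Li (2022). Factorized estimation of high-dimensional nonparametric covariance models. *Scandinavian Journal of Statistics* 49, 542–567.

## Appendix: Proofs of Theoretical Results

### A.1 Preliminary Lemmas

The three lemmas use standard arguments, which we include for completeness.

**Lemma A.1. Change of Measure.** *Let $R_0(u)$ be positive definite, with orthonormal eigenvectors $w_+,w_-$ that share the eigenvalue $\mu(u)$. Let*
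$$R_1(u)=R_0(u)+\mu(u)\zeta(u)(w_+w_+^\top-w_-w_-^\top),$$
*where $|\zeta|\le1/4$ and $n\,\mathbb E\,\zeta(U)^2\le1/4$. Under (A1), every statistic $Z$ satisfies $\mathbb E_0|Z|\le2(\mathbb E_1Z^2)^{1/2}$.*

*Proof.* If $g_v$ is the $N(0,v)$ density and $v>1/2$, then $\int g_1^2/g_v=v/\sqrt{2v-1}$. Given $U=u$, the two laws differ only in two independent coordinates, with variance ratios $1\pm\zeta(u)$. The conditional second moment of the likelihood ratio for one observation is thus
$$\frac{1-\zeta^2}{\sqrt{1-4\zeta^2}}\le1+4\zeta^2 .\tag{6}$$
Hence $\mathbb E_1(dP_0/dP_1)^2\le\{1+4\mathbb E\zeta(U)^2\}^n\le\exp(1)<4$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma A.2. Pairwise Pilots.** *Assume (A1) and (A2), and let $h\le1$. From $n'$ observations, fit a polynomial of degree $K-1$ by least squares to the products $x_{ij}x_{ik}$ with $|U_i-u|\le h$. Let $\tilde\rho_{e,h}(u)$ be its value at $u$, clipped to $[-1,1]$, or zero if the fit is not unique. If $\rho_e\in H_\beta$ with $\beta\in(0,K]\cup\{\infty\}$, then*
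$$\sup_u\mathbb E\{\tilde\rho_{e,h}(u)-\rho_e(u)\}^2\le C_K\{h^{2\beta}+1/(n'h)\},$$
*where $h^{\infty}$ is read as zero.*

*Proof.* Put
$$t_i=(U_i-u)/h,\qquad \mathbf z_i=(1,t_i,\dots,t_i^{K-1})^\top\mathbb 1\{|t_i|\le1\},\qquad G=(n'h)^{-1}\sum_i\mathbf z_i\mathbf z_i^\top .$$
The range of $t_i$ includes $[0,1]$ or $[-1,0]$. The eigenvalues of $\mathbb EG$ therefore lie in some fixed interval $[2c,C]$. Each entry of $G$ has variance at most $C/(n'h)$, so $\|G-\mathbb EG\|\le c$ except with probability $C/(n'h)$.

On this event the unclipped fit is linear in the products. At most $Cn'h$ of its weights are nonzero, each is bounded by $C/(n'h)$, and they reproduce polynomials of degree below $K$. Given the design, the bias is at most $Ch^\beta$ by Taylor's theorem, and the variance is at most $C/(n'h)$. Clipping does not increase the error, and off the event the error is at most 2. ∎

**Lemma A.3. Adaptation without Validity.** *Under (A1) and (A2), there is an estimator $\check\rho_e\in[-1,1]$ with the following property. If $\rho_e\in H_\beta$ with $\beta\in(0,K]\cup\{\infty\}$, then for each $u$*
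$$\{\check\rho_e(u)-\rho_e(u)\}^2\le C\,r_n(\beta)\log n$$
*with probability at least $1-n^{-3}$. In particular, (2) holds.*

*Proof.* We use the method of Lepski (1990), and may assume that $n$ is large. Form $J=\lceil32\log n\rceil$ disjoint blocks of size $n'=\lfloor n/J\rfloor$. For dyadic $h\in[1/n,1]$, let $y_h$ be a median of the block estimates from Lemma A.2, and put $\sigma_h^2=8C_K/(n'h)$.

Let $h_*$ be the largest such $h$ with $h^{2\beta}\le1/(n'h)$. For $h\le h_*$, a block estimate errs by more than $\sigma_h$ with probability at most $1/4$. By Hoeffding's inequality, $y_h$ does so with probability at most $\exp(-J/8)\le n^{-4}$.

Let $\hat h$ be the largest $h$ such that $|y_h-y_{h'}|\le2\sigma_{h'}$ for all $h'\le h$, and set $\check\rho_e(u)=y_{\hat h}$. With probability at least $1-n^{-3}$, all $y_h$ with $h\le h_*$ are within $\sigma_h$ of the truth. Then $\hat h\ge h_*$ and the error is at most $3\sigma_{h_*}$. Finally, $\sigma_{h_*}^2\le Cr_{n'}(\beta)\le Cr_n(\beta)\log n$. ∎

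### A.2 Proof

#### The proof of Proposition 2.1

Note that $\delta\le\gamma\le1/100$. Write $\mathbf 1_S$ for the indicator vector of a set $S$ of coordinates, and $\mathbf 1_j$ for the $j$th unit vector.

**Step 1: A bump and a dip.** Fix an even $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. With $y=(u-u_0)/h$, put
$$\phi_h(u)=\phi(y),\qquad\omega(u)=\begin{cases}1-\phi(2y),&\beta\le s,\\ |y|^s,&\beta>s.\end{cases}$$
In both cases $\omega\ge0$, and
$$\omega\le1/8\ \text{ on }I,\qquad\max\{\phi_h,\omega\}\ge1\ \text{ on }[-1,1].\tag{7}$$

**Step 2: The central model.** Choose disjoint sets of coordinates $A$ and $B$ of sizes
$$m_1=\min\{p-\lfloor p/3\rfloor,\lfloor1/\delta\rfloor\}\ge4,\qquad m_2=\min\{\lfloor p/3\rfloor,\lfloor1/\gamma\rfloor\}\ge2 .$$
Since $\lfloor p/3\rfloor\ge p/4$ for $p\ge6$,
$$\min\{p\delta/4,\,1/2\}\le m_1\delta\le1,\qquad\min\{p\delta/4,\,1/2\}\le m_2\gamma\le1 .\tag{8}$$
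Let $\Gamma(a,b)$ be the symmetric matrix with unit diagonal whose off-diagonal entries are
$$\frac{m_1a-1}{m_1-1}\ \text{ within }A,\qquad\frac{m_2b-1}{m_2-1}\ \text{ within }B,\qquad2\sqrt{\delta\gamma}\ \text{ between }A\text{ and }B,$$
and zero elsewhere. Define
$$a(u)=\delta\{1+8\phi_h(u)\},\qquad b(u)=\gamma\{1+8\omega(u)\},\qquad R_0(u)=\Gamma(a(u),b(u)).$$
Then $a\le0.09$ and $b\le33\bar c_\beta<1/2$.

The matrix $R_0(u)$ acts as a scalar on three subspaces:

- on zero-sum vectors supported in $A$, as $\mu(u)=m_1(1-a)/(m_1-1)\in[0.91,\,4/3]$;
- on zero-sum vectors supported in $B$, as $m_2(1-b)/(m_2-1)\in[1/2,\,2]$;
- on vectors supported outside $A\cup B$, as 1.

On the remaining plane, in the basis $\mathbf 1_A/\sqrt{m_1},\ \mathbf 1_B/\sqrt{m_2}$, it is
$$\begin{pmatrix}m_1a&2\sqrt{m_1m_2\delta\gamma}\\2\sqrt{m_1m_2\delta\gamma}&m_2b\end{pmatrix}.$$
By (7), $ab\ge9\delta\gamma$. The off-diagonal entry is therefore at most $2/3$ of the geometric mean of the diagonal entries, so this matrix dominates $\frac13\operatorname{diag}(m_1a,m_2b)$. By (8), its smallest eigenvalue is at least $\min\{p\delta/12,1/6\}\ge\lambda$. If $\beta\le s$, its trace is at most $9m_1\delta+9m_2\gamma\le18$. Hence $R_0\in\mathcal R_\lambda$, with the stated upper bound on the eigenvalues.

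**Step 3: Making any one pair of $A$ static.** Put $G(u)=\Gamma(\delta,b(u))$. This matrix agrees with $R_0(u)$ except on pairs within $A$. There $G$ is constant, and $R_0$ exceeds it by $\theta\phi_h(u)$, where $\theta=8m_1\delta/(m_1-1)\le11\delta$.

For a pair $e=(j,k)$ within $A$, choose two further distinct indices $j',k'\in A$. Put
$$\mathbf y_1=\mathbf 1_j-\mathbf 1_{j'},\qquad\mathbf y_2=\mathbf 1_k-\mathbf 1_{k'},\qquad D_e=\mathbf y_1\mathbf y_2^\top+\mathbf y_2\mathbf y_1^\top,$$
$$R^{(e)}(u)=R_0(u)-\theta\phi_h(u)D_e .$$
The matrix $D_e$ has zero diagonal, entries in $\{-1,0,1\}$, and entry 1 at $e$. So $R^{(e)}$ has unit diagonal, and its entry at $e$ is the constant $G_e$.

The nonzero eigenvalues of $D_e$ are $\pm2$, with unit eigenvectors $w_\pm=(\mathbf y_1\pm\mathbf y_2)/2$. These are zero-sum vectors supported in $A$. Thus $R^{(e)}$ has the form in Lemma A.1, with
$$|\zeta(u)|=\frac{2\theta\phi_h(u)}{\mu(u)}=\frac{16\delta\phi_h(u)}{1-a(u)}\le18\delta\phi_h(u)\le0.18 .$$
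Only two eigenvalues change, to $\mu(1\pm\zeta)\in[1/2,2]$, so $R^{(e)}\in\mathcal R_\lambda$. Also
$$n\,\mathbb E\zeta(U)^2\le n(18\delta)^2\cdot4hf_{\max}=1296f_{\max}c_0<1/4 .$$

**Step 4: Smoothness.** In all these models, an entry within $B$ is a constant plus $\omega$ times a coefficient in $[0,16\gamma]$. An entry within $A$ is a constant plus $\phi_h$ times a coefficient in $[0,22\gamma]$. All other entries are constant.

For any $\alpha>0$ and $h\le1$, the functions $h^\alpha\phi(y)$ and $h^\alpha\phi(2y)$ satisfy the conditions defining $H_\alpha$, with a constant depending only on $\alpha$ in place of $L$. If $\beta>s$, then $\gamma\omega=\bar c_\beta|u-u_0|^s$, which is a polynomial of degree $s$ on $[-1,1]$. (When $s=1$ this uses $u_0=\pm1$.) For $\bar c_\beta$ small enough, depending only on $\beta$ and $L$, all entries therefore lie in $H_{\beta\wedge s}$, and the entries within $B$ lie in $H_\beta$.

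**Step 5: The estimator is close to $G$.** With expectation taken under $R_0$, define
$$\epsilon_e=\frac1{|I|}\int_I\mathbb E_0|\hat\rho_e(u)-G_e(u)|\,du .$$
For pairs within $B$, and for pairs between $A$ and $B$, $G_e$ is the true entry of $R_0$. For a pair within $A$, it is the true and static entry of $R^{(e)}$, so Lemma A.1 applies. Jensen's inequality gives
$$\epsilon_e\le\begin{cases}2\sqrt{\Psi_I(\infty)},&e\text{ within }A,\\ \sqrt{\Psi_I(\infty)},&e\text{ between }A\text{ and }B,\\ \sqrt{\Psi_I(\beta)},&e\text{ within }B.\end{cases}\tag{9}$$

**Step 6: The matrix $G$ is indefinite.** Let
$$\mathbf v=\frac{\mathbf 1_A}{m_1\sqrt\delta}-\frac{\mathbf 1_B}{m_2\sqrt\gamma}.$$
For $u\in I$, (7) gives
$$\mathbf v^\top G(u)\mathbf v=1+\{1+8\omega(u)\}-4\le-1 .$$
Validity gives $\mathbf v^\top\hat R(u)\mathbf v\ge0$. Therefore
$$1\le\sum_{j,k}|v_jv_k|\,|\hat R_{jk}(u)-G_{jk}(u)| ,$$
and the diagonal terms vanish. The coefficients $|v_jv_k|$ sum to $1/\delta$ over $A\times A$, to $1/\gamma$ over $B\times B$, and to $2/\sqrt{\delta\gamma}\le2/\delta$ over the two cross blocks. Taking $\mathbb E_0$, averaging over $I$ and using (9) gives (3). ∎

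#### The proof of Theorem 2.2

**Step 1: A parametric bound.** Let $R_0$ be the identity, and let $R_1$ differ from it only by the constant correlation $\rho_{12}=\zeta=1/(4\sqrt n)$. Both lie in $\mathcal R_\lambda$, and Lemma A.1 applies with $w_\pm=(\mathbf 1_1\pm\mathbf 1_2)/\sqrt2$. Averaging
$$\zeta\le\mathbb E_0|\hat\rho_{12}(u)|+\mathbb E_0|\hat\rho_{12}(u)-\zeta|$$
over $I$ gives $\zeta\le3\sqrt{\Psi_I(\infty)}$. Hence $\Psi_I(\infty)\ge1/(144n)$.

**Step 2: Part (i).** If $\Psi_I(\infty)>c_0/64$, the claim holds with $h=1$, since $\Phi_1\le2$. Otherwise define
$$h=\frac{c_0}{64\,n\,\Psi_I(\infty)} .$$
By Step 1, $h\in[1/n,1]$. The hypothesis on $I$ says exactly that $|I|\le h/8$, which is automatic for $I=\{u_0\}$.

With this $h$ we have $\delta=8\sqrt{\Psi_I(\infty)}$. Since $\delta\ge\sqrt{c_0/n}$, (A3) implies $\lambda\le\min\{1/6,p\delta/12\}$. Fix a finite $\beta$. If $\gamma\ge\delta$, then (3) gives $\sqrt{\Psi_I(\beta)}\ge\gamma/2$. If $\gamma<\delta$, then $\sqrt{\Psi_I(\beta)}\ge\delta/8>\gamma/8$. In addition, $\Psi_I(\beta)\ge\Psi_I(\infty)=c_0/(64nh)$. This proves (i).

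**Step 3: Part (ii).** Let $n_h$ be the number of observations in the window. It is binomial with success probability at least $f_{\min}h$, so $\mathbb E(n_h+1)^{-1}\le C/(nh)$. Both $P(n_h=0)$ and $\mathbb E[n_h^{-1}\mathbb 1\{n_h\ge1\}]$ are therefore at most $C/(nh)$.

For $n_h\ge1$, let $S$ be the average of $\mathbf x_i\mathbf x_i^\top$ over the window. Since $S_{jk}=\hat\rho^h_e\sqrt{S_{jj}S_{kk}}$ and $|\hat\rho^h_e|\le1$,
$$|\hat\rho_e^h-\rho_e(u_0)|\le|S_{jk}-\rho_e(u_0)|+|S_{jj}-1|+|S_{kk}-1| .$$
Given $n_h$, each entry of $S$ has variance at most $3/n_h$. The diagonal entries are unbiased. The bias of $S_{jk}$ is
$$\mathbb E[\rho_e(U)-\rho_e(u_0)\mid|U-u_0|\le h].$$
This is zero for a static pair, and at most $Lh^{\beta\wedge1}$ in absolute value for finite $\beta$.

It remains to treat $|u_0|<1$ and $1<\beta<\infty$. If $h\le1-|u_0|$, (A2) gives $|\mathbb E[U-u_0\mid|U-u_0|\le h]|\le Ch^2$. Taylor's theorem then bounds the bias by $Ch^{\beta\wedge2}$. If $h>1-|u_0|$, the bias is at most $2\le2h^2/(1-|u_0|)^2$. Combining these bounds proves (ii). ∎

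#### The proof of Corollary 2.4

For (i), note that $p\le n^\tau\le\sqrt n$. By Lemma A.3, with probability at least $1-n^{-2}$ all entries of $\check R(u_0)-R(u_0)$ are bounded by $\{Cr_n(\alpha)\log n\}^{1/2}$. For large $n$ this is at most $\lambda/p$. The error then has operator norm at most $\lambda$, so $\check R(u_0)\in\mathcal E_p$. Replacing $\check R(u)$ by the identity whenever it lies outside $\mathcal E_p$ adds at most $4n^{-2}$ to each risk.

For (ii), suppose that $\Psi_{u_0}(\infty)\le r_n(\alpha)n^{-\varepsilon}$ along a subsequence, for some $\varepsilon>0$. Take $h=h_n(\alpha)n^{\varepsilon'}$ with
$$0<\varepsilon'<\min\Big\{\varepsilon,\ 2\tau-\frac{2\alpha}{2\alpha+1},\ \frac1{2\alpha+1}\Big\}.$$
In Proposition 2.1 with $\beta=\alpha$, we then have $\delta^2=c_0r_n(\alpha)n^{-\varepsilon'}$ and $\gamma^2=\bar c_\alpha^2r_n(\alpha)n^{2\alpha\varepsilon'}$. For large $n$ in the subsequence, $\gamma\ge\delta$, $\lambda\le p\delta/12$ and $\Psi_{u_0}(\infty)\le\delta^2/64$. So (3) gives $\Psi_{u_0}(\alpha)\ge\gamma^2/4$, a contradiction. ∎

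#### The proof of Corollary 2.5

For $u_0=0$, all the models constructed above are even in $u$. The sampling scheme entered the lower bounds only through Lemma A.1. Constant models give independent observations, so Step 1 of the proof of Theorem 2.2 is unchanged. It remains to compare $R_0$ with $R^{(e)}$.

For a bounded even function $g$, let $\mathcal T(g)$ be the $n\times n$ matrix with entries $\frac12\int\cos\{\pi(t-t')u\}g(u)\,du$. Its eigenvalues lie between $\inf g$ and $\sup g$. By Parseval's identity, $\|\mathcal T(g)\|_F^2\le\frac n2\int g^2$.

The eigenvectors $w_\pm$ do not depend on $u$. Under both laws, the two series $w_\pm^\top\mathbf x_t$ are therefore independent of each other and of the remaining components. The remaining components have the same distribution under both laws. The two series have covariance $\mathcal T(\mu)$ under $R_0$, and $\mathcal T(\mu)\mp\mathcal T(g)$ under $R^{(e)}$, where $g=2\theta\phi_h$.

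Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $\mathcal T(\mu)^{-1/2}\mathcal T(g)\mathcal T(\mu)^{-1/2}$. We have $\sup g/\inf\mu\le18\delta$, and $g$ is supported in an interval of length $4h$. Hence
$$|\zeta_i|\le18\delta<\tfrac14,\qquad\sum_i\zeta_i^2\le\frac n2\cdot4h\,(18\delta)^2=648c_0<\tfrac14 .$$
After simultaneous diagonalisation, (6) bounds the second moment of the likelihood ratio by $\prod_i(1+4\zeta_i^2)<4$. The conclusion of Lemma A.1 thus holds, and the rest of the proof is the same. ∎

#### The proof of Theorem 2.7

Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. The quantities $W_{t-1}(\nu)$, $\hat R_t(U_t)$ and $d_t(\nu)$ are $\mathcal F_{t-1}$-measurable.

**Step 1: One-step bounds.** Fix $\nu$ and omit it from the notation. Put
$$\bar z_t=\mathbb E_{t-1}z_t=2\eta d_t\{\hat\rho_{e,t}(U_t)-\rho_{e,t}\}.$$
Since $\kappa\ge1$, we have $|\bar z_t|\le8\eta<1/2$. By the Cauchy–Schwarz inequality, the conditional variance of $x_{tj}x_{tk}$ is at most $\kappa$. Therefore
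$$\tfrac12\mathbb E_{t-1}z_t^2\le2\eta^2(\kappa+4)d_t^2=\tfrac13\eta d_t^2 .$$
The identity $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4$ shows that $\exp\{\pm\xi(z)\}\le1\pm z+z^2/2$ for all real $z$. Hence
$$\mathbb E_{t-1}\exp\{\pm\xi(z_t)\}\le1\pm\bar z_t+\tfrac13\eta d_t^2 .\tag{10}$$

**Step 2: The total weight is a supermartingale.** Since $1+\bar z_t\ge1/2$,
$$1+\bar z_t+\tfrac13\eta d_t^2\le(1+\bar z_t)\exp(\tfrac23\eta d_t^2).$$
With (10), this gives $\mathbb E_{t-1}W_t(\nu)\le W_{t-1}(\nu)\{1+\bar z_t(\nu)\}$.

The true matrix $R_t$ is feasible in the convex problem (5) at $u=U_t$. The first-order optimality condition gives
$$\sum_\nu W_{t-1}(\nu)\,d_t(\nu)\{\rho_{e,t}-\hat\rho_{e,t}(U_t)\}\ge0,$$
that is, $\sum_\nu W_{t-1}(\nu)\bar z_t(\nu)\le0$. So $S_t=\sum_\nu W_t(\nu)$ is a nonnegative supermartingale with $S_0=N$.

**Step 3: A second supermartingale.** Define
$$W'_T(\nu)=\exp\sum_{t\le T}\{\bar z_t-\xi(z_t)-\tfrac13\eta d_t^2\}.$$
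By (10) with the minus sign and the inequality $1+y\le\exp(y)$, each $W'_t(\nu)$ is a supermartingale. So is $S'_t=\sum_\nu W'_t(\nu)$, and $S'_0=N$.

**Step 4: Combining terms.** Expanding the squares gives $\eta\Delta_T(\nu)=\sum_{t\le T}(\bar z_t-\eta d_t^2)$. Consequently
$$\exp\{\eta\Delta_T(\nu)\}=W_T(\nu)W'_T(\nu)\le S_TS'_T\qquad\text{for every }\nu .$$
Jensen's inequality gives
$$\eta\,\mathbb E\max_\nu\Delta_T(\nu)\le\mathbb E\log S_T+\mathbb E\log S'_T\le2\log N .$$
By the maximal inequality for nonnegative supermartingales, each of $\sup_TS_T$ and $\sup_TS'_T$ exceeds $2N/\varepsilon$ with probability at most $\varepsilon/2$. Both claims follow, since $2/\eta=12(\kappa+4)$. ∎

#### The proof of Theorem 2.8

Index the second half of the sample by $t=1,\dots,T$. Let $\mathcal F_{t-1}$ be generated by the first half, the observations before step $t$, and $U_t$. Then (A4) holds with $R_t=R(U_t)$.

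The functions $\hat R_t(\cdot)$ and $\tilde\rho_{e,l}(\cdot)$ are independent of $U_t$. For $I'\in\mathcal I$, it follows that
$$\mathbb E\Delta_T(e,l,I')=\sum_{t=1}^T\mathbb E\int_{I'}\big\{(\hat\rho_{e,t}-\rho_e)^2-(\tilde\rho_{e,l}-\rho_e)^2\big\}f_U .$$
Theorem 2.7 and the convexity of the square give
$$\mathbb E\int_{I'}(\bar\rho_e-\rho_e)^2f_U\le\mathbb E\int_{I'}(\tilde\rho_{e,l}-\rho_e)^2f_U+\frac{12(\kappa+4)\log N}{T}.$$

Given any interval $I$, choose $I'\in\mathcal I$ with $I\subset I'$ and $|I'\setminus I|\le4/n$. Replacing $I'$ by $I$ can only reduce the left side. It reduces the integral on the right by at most $16f_{\max}/n$. Finally, $T\ge n/2$ and $N\le(Mpn)^2$. Minimising over $l$ completes the proof. ∎
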